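\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\out}{\mathrm{out}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\topp}{top}
\DeclareMathOperator{\rtopp}{rtop}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{Sparse Variance Reduction with One Supermartingale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse SpiderBoost \citep{elibol} lowers the cost of variance reduction by passing small batch gradient differences through the random-top-$k$ operator. Its worst-case and data adaptive guarantees were derived from a chain of eight lemmas. We give a short, self-contained proof of both, for the same algorithm and with the same constants. The proof rests on one observation: the squared gradient norm is the squared error of the zero estimator. We therefore record the end of an inner loop as setting the estimator to zero. Under the worst-case step size, the objective gap plus the squared estimation error, suitably weighted, is then a nonnegative supermartingale, and its terminal value contains the quantity to be bounded. The argument needs no geometrization lemma, no growth estimates, and no bound on the accumulated estimation error.
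\end{abstract}

\section{Introduction}

Consider the problem of finding an approximate stationary point of a smooth, possibly nonconvex, finite sum
\[
f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad x\in\R^d,
\]
from batch gradients $\nabla f_{\I}=|\I|^{-1}\sum_{i\in\I}\nabla f_i$. Recursive variance reduction methods \citep{sarah,spider,spiderboost} keep an estimate $\nu$ of $\nabla f(x)$. They compute it from a large batch at the start of each inner loop, and then correct it with small batch gradient differences. \citet{elibol} sparsify these corrections and, following \citet{scsg}, give the inner loop a geometric length with mean $m$. Their main theorem says that the resulting method matches the complexity of SpiderBoost up to an explicit factor. A second theorem gives a better bound when the sparsifier finds the large coordinates.

Their proof has three laborious parts. (1) The estimation error and the decrease of $f$ are followed separately to the end of the loop, each by an application of the geometrization lemma of \citet{adaptivity}. (2) That lemma has an integrability hypothesis, so each application needs a polynomial growth estimate.\footnote{These estimates use $\|\rtopp_{k_1,k_2}(M,y)\|\le\|y\|$, which can fail because the operator rescales coordinates. A factor $d/k_2$ repairs the step. We do not need the estimates.} (3) Even the worst-case theorem passes through a decomposition of the variance into sampling and sparsification terms. \citet{geomsarah} model their analysis of the dense method on this proof.

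The shortest related analysis we know is that of PAGE \citep{page,pagenote,lodhi}, which \citet{marina} extend to compressed differences. It adds a descent lemma to a contraction lemma for the error and sums the resulting drift. This controls a uniformly chosen iterate among a fixed number of steps. The theorems of \citet{elibol} concern only the endpoints of the inner loops, in a run of random length, so that route needs a further argument to reach them.

We remove all three parts, and work with the endpoints directly. For a step size $\eta$ and $f^*=\inf f$, let
\begin{equation}\label{eq:psi}
\Psi(x,\nu)=\frac{2}{\eta m}\bigl(f(x)-f^*\bigr)+\|\nu-\nabla f(x)\|^2 .
\end{equation}
The algorithm discards $\nu$ when an inner loop stops, so we are free to say that \emph{stopping sets $\nu$ to zero}. The second term of $\Psi$ then becomes $\|\nabla f(x)\|^2$. Put $D=2\langle\nabla f(x),\nu\rangle-\|\nu\|^2$. Stopping changes $\Psi$ by exactly $D$. With the worst-case step size, a step changes it by at most $-D/m$ on average. The odds of stopping against stepping are $1:m$, so $\Psi$ is a supermartingale.

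Comparing its first and last values gives the whole one-loop inequality, which replaces (1). Since $\Psi\ge0$, Fatou's lemma justifies the comparison, which replaces (2). The worst-case theorem needs only a crude second moment bound on the correction, which replaces (3).

Several ingredients are borrowed. Up to normalization, $\Psi$ is the potential used for PAGE \citep{page}. The martingale property of the estimation error goes back to \citet{sarah}. Ending a loop by coin tosses is the idea behind loopless methods \citep{kovalev,l2s}, and \citet{marina} also control a compressor through a second moment bound. Our contribution is to treat termination as the move $\nu\mapsto0$. This makes the gradient norm a part of the terminal value, where earlier potential arguments have it as a drift to be summed. We have not seen this device elsewhere.

Section~\ref{sec:alg} recalls the operator and the algorithm, and Section~\ref{sec:theory} states the two theorems. Appendix~\ref{app} contains the complete proofs.

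\section{SpiderBoost with Sparse Gradients}\label{sec:alg}

The operator and the algorithm are those of \citet{elibol}. Fix integers $k_1\ge0$ and $k_2\ge1$ with $k=k_1+k_2\le d$, and put $\rho=(d-k)/k_2$. Given $M\in\R^d$, let $K$ index its $k_1$ largest entries in absolute value, with ties broken by any fixed rule. Let $S$ be a uniform random $k_2$-subset of the other coordinates. Define
\[
\bigl(\rtopp_{k_1,k_2}(M,y)\bigr)_\ell=w_\ell\,y_\ell,
\qquad
w_\ell=\mathbf 1\{\ell\in K\}+\frac{d-k_1}{k_2}\,\mathbf 1\{\ell\in S\}.
\]
Write $\topp_{-k_1}(M,y)$ for $y$ with its coordinates in $K$ set to zero. The analysis uses only the first two moments of the operator.

\begin{lemma}\label{lem:rtop}
Fix $M$, and let $Y$ be a square integrable random vector independent of $S$. Then $\E\rtopp_{k_1,k_2}(M,Y)=\E Y$ and
\[
\E\|\rtopp_{k_1,k_2}(M,Y)\|^2=\E\|Y\|^2+\rho\,\E\|\topp_{-k_1}(M,Y)\|^2\le\frac{d}{k_2}\,\E\|Y\|^2 .
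\]
\end{lemma}

A \emph{state} $s=(x,\nu,M)$ consists of an iterate, a gradient estimate and a memory vector. A \emph{step} draws a batch $\I$ of size $b$ and moves to the state
\begin{equation}\label{eq:step}
\begin{aligned}
x^+&=x-\eta\nu,\\
\nu^+&=\nu+\rtopp_{k_1,k_2}\bigl(M,\nabla f_{\I}(x^+)-\nabla f_{\I}(x)\bigr),\\
M^+&=\alpha|\nu^+|+(1-\alpha)M .
\end{aligned}
\end{equation}
Batches are uniform random subsets of $\{1,\dots,n\}$, and every draw uses fresh randomness.

\medskip
\noindent\textbf{Algorithm 1} (Sparse SpiderBoost). The inputs are $x_0,\eta,m,T,B,b,\alpha,k_1,k_2$.
\begin{enumerate}
\item Draw a batch $\I_0$ of size $B$ and set $M_0=|\nabla f_{\I_0}(x_0)|$.
\item For $j=1,\dots,T$, draw a batch $\I_j$ of size $B$ and a length $N_j\sim\mathrm{Geom}(m)$. Take $N_j$ steps from $(x_{j-1},\nabla f_{\I_j}(x_{j-1}),M_{j-1})$, and call the resulting state $s_j=(x_j,\nu_j,M_j)$.
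\item Return $x_{\out}$, chosen uniformly from $x_1,\dots,x_T$.
\end{enumerate}

\section{Theoretical Complexity Analysis}\label{sec:theory}

\subsection{Notation and assumptions}

Norms are Euclidean, $\wedge$ denotes a minimum, and $\Var(Y)=\E\|Y-\E Y\|^2$. The law $\mathrm{Geom}(m)$ gives mass $p(1-p)^t$ to $t=0,1,\dots$, where $p=1/(m+1)$, so its mean is $m$. We make the following smoothness assumption.

\medskip
\noindent\textbf{A1.} Each $f_i$ is differentiable and $\nabla f_i$ is $L$-Lipschitz.
\medskip

\noindent Integrating $\nabla f$ along a segment gives the usual bound
\begin{equation}\label{eq:smooth}
f(x-\eta\nu)\le f(x)-\eta\langle\nabla f(x),\nu\rangle+\frac{\eta^2L}{2}\|\nu\|^2 .
\end{equation}
Let
\[
\Delta_f=f(x_0)-f^*<\infty,\qquad \sigma^2=\sup_x\frac1n\sum_{i=1}^n\|\nabla f_i(x)\|^2 .
\]
We allow $\sigma=\infty$, in which case both theorems take $B=n$. The expression $\sigma^2\mathbf 1\{B<n\}$ means $0$ when $B=n$.

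We count cost as \citet{elibol} do. A component gradient costs $1$ and a sparsified one costs $k/d$, so outer iteration $j$ costs $B+2bN_jk/d$. The complexity $\E C_{\mathrm{comp}}(\epsilon)$ is the mean of this cost multiplied by the number $T(\epsilon)$ of outer iterations. Rounding $T(\epsilon)$ up adds at most one outer iteration, which affects only the constant when $T(\epsilon)\ge1$. In the cost bounds we take $\epsilon\le\sigma$, since otherwise every point has $\|\nabla f(x)\|\le\epsilon$ and nothing needs to be computed.

\subsection{Worst-case guarantee}

\begin{theorem}[\citealp{elibol}, Theorem 1]\label{thm:worst}
Let $m\ge k_2/d$, and choose
\[
\eta L=\sqrt{\frac{k_2}{6dm}},\qquad B=\left\lceil\frac{2\sigma^2}{\epsilon^2}\wedge n\right\rceil .
\]
Then $\E\|\nabla f(x_{\out})\|\le\epsilon$ whenever $T\ge T(\epsilon)=4\Delta_f/(\eta m\epsilon^2)$. For $m=Bd/(bk)$,
\[
\E C_{\mathrm{comp}}(\epsilon)=O\left(\Bigl(\frac{\sigma}{\epsilon^3}\wedge\frac{\sqrt n}{\epsilon^2}\Bigr)L\Delta_f\sqrt{\frac{bk}{k_2}}\right).
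\]
\end{theorem}

\begin{remark}
The condition $m\ge k_2/d$ holds for every inner loop size $m\ge1$, and in particular for $m=Bd/(bk)$ with $b\le B$. The original statement leaves it implicit, and the original proof uses it in the equivalent form $\eta L\le1/\sqrt6$. Some such condition is necessary. Take $n=d=k_2=L=1$ and $m=1/24$, so that the method is gradient descent with $\eta=2$. On the Huber function, started at $x_0=1$, it alternates between $\pm1$, where $|f'|=1$.
\end{remark}

\subsection{Data adaptive analysis}

For a state $s=(x,\nu,M)$, put $\delta_i=\nabla f_i(x-\eta\nu)-\nabla f_i(x)$. The part of these differences that the memory vector misses is measured by
\[
g(s)=\Bigl\|\frac1n\sum_{i=1}^n\topp_{-k_1}(M,\delta_i)\Bigr\|^2,\qquad
G(s)=\frac1n\sum_{i=1}^n\|\topp_{-k_1}(M,\delta_i)\|^2 .
\]
Let $R_j=\E_j[g(s_j)+G(s_j)/b]$, where $\E_j$ averages over the draws of outer iteration $j$, and let $\bar R_T=T^{-1}\sum_{j=1}^TR_j$.

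\begin{theorem}[\citealp{elibol}, Theorem 2]\label{thm:adaptive}
Choose
\[
\eta L=\sqrt{\frac{b\wedge m}{3m}},\qquad B=\left\lceil\frac{3\sigma^2}{\epsilon^2}\wedge n\right\rceil .
\]
Whenever $T\ge T(\epsilon)=6\Delta_f/(\eta m\epsilon^2)$,
\[
\E\|\nabla f(x_{\out})\|^2\le\frac{2\epsilon^2}{3}+\rho m\,\E\bar R_T .
\]
In particular, $\E\|\nabla f(x_{\out})\|\le\epsilon$ if $\rho m\,\E\bar R_T\le\epsilon^2/3$. For $m=Bd/(bk)$,
\[
\E C_{\mathrm{comp}}(\epsilon)=O\left(\Bigl(\frac{\sigma}{\epsilon^3}\wedge\frac{\sqrt n}{\epsilon^2}\Bigr)L\Delta_f\sqrt{\frac kd\,\frac{b}{b\wedge m}}\right).
\]
\end{theorem}

\section{Conclusion}

Both guarantees for Sparse SpiderBoost follow from weighing a stop against a step, once a stop is read as setting the estimator to zero. The sparsifier enters only through the mean and variance of a single correction. The same argument therefore applies to other unbiased corrections that satisfy condition~\eqref{eq:cond} below, and to any rule for updating the memory vector from the past.

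\appendix
\section{Technical Proofs}\label{app}

\subsection{Preparatory results}

The two moment computations below are standard. We include them to keep the proof self-contained.

\begin{lemma}\label{lem:batch}
Let $z_1,\dots,z_n\in\R^d$, and let $z_{\I}$ be their average over a batch $\I$ of size $q$. Then
\[
\Var(z_{\I})\le\frac{\mathbf 1\{q<n\}}{qn}\sum_{i=1}^n\|z_i\|^2 .
\]
\end{lemma}

\begin{proof}
The case $q=n$ is trivial. Centering the $z_i$ preserves the left side and does not increase the right side, so assume $\sum_iz_i=0$. Then $\sum_{i\ne i'}\langle z_i,z_{i'}\rangle=-\sum_i\|z_i\|^2\le0$. All pairs are equally likely to lie in $\I$, so $\E\|\sum_{i\in\I}z_i\|^2\le\frac qn\sum_i\|z_i\|^2$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:rtop}}]
The weights are independent of $Y$, with $\E w_\ell=1$ and $\E w_\ell^2=1+\rho\,\mathbf 1\{\ell\notin K\}\le d/k_2$. Both claims follow coordinate by coordinate.
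\end{proof}

\subsection{Analysis of a single inner loop}

The next result carries the whole argument. Theorem~\ref{thm:worst} uses only the case $r=0$, in which the process $Z_t$ in the proof is a supermartingale.

\begin{theorem}\label{thm:loop}
Let $r\ge0$ be a function such that a step from any state $s=(x,\nu,M)$ satisfies
\begin{equation}\label{eq:cond}
m\Var(\nu^+)\le(1-\eta L)\|\nu\|^2+r(s).
\end{equation}
Then, with $\Psi$ as in \eqref{eq:psi}, for every $j$,
\begin{equation}\label{eq:loop}
\E\,\Psi(x_j,0)\le\E\,\Psi\bigl(x_{j-1},\nabla f_{\I_j}(x_{j-1})\bigr)+\E\,r(s_j).
\end{equation}
\end{theorem}

\begin{proof}
Condition on the starting state of loop $j$. Generate $N_j$ by independent coin tosses: in each round the loop stops with probability $p=1/(m+1)$ and steps with probability $mp$. For $t\le N_j$, let $Z_t$ be the value of $\Psi$ after $t$ steps. For $t>N_j$, let $Z_t=\Psi(x_j,0)$. Each $Z_t$ takes finitely many values.

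Suppose the loop is still running, in state $s=(x,\nu,M)$. A stop changes $Z$ by
\[
D:=\Psi(x,0)-\Psi(x,\nu)=2\langle\nabla f(x),\nu\rangle-\|\nu\|^2 .
\]
After a step, the error $\nu^+-\nabla f(x^+)$ has mean $\nu-\nabla f(x)$ by Lemma~\ref{lem:rtop}. Since $s$ determines $x^+$, its mean square is $\|\nu-\nabla f(x)\|^2+\Var(\nu^+)$. Hence, by \eqref{eq:smooth} and \eqref{eq:cond},
\[
m\bigl(\E\,\Psi(x^+,\nu^+)-\Psi(x,\nu)\bigr)
\le-2\langle\nabla f(x),\nu\rangle+\eta L\|\nu\|^2+m\Var(\nu^+)\le-D+r(s).
\]
The expected change of $Z$ in this round is thus at most $pD+p(-D+r(s))=p\,r(s)$. As $p$ is the probability that the loop stops here, with $s_j=s$, we get
\[
\E Z_{t+1}\le\E Z_t+\E\bigl[r(s_j)\mathbf 1\{N_j=t\}\bigr].
\]
So $\E Z_t\le Z_0+\E\,r(s_j)$ for all $t$. Since $Z_t\ge0$ and $Z_t\to\Psi(x_j,0)$ almost surely, Fatou's lemma gives $\E\,\Psi(x_j,0)\le Z_0+\E\,r(s_j)$. Now average over the starting state.
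\end{proof}

\subsection{Complexity analysis}

Put $a_j=\frac{2}{\eta m}\E(f(x_j)-f^*)\ge0$. Writing out \eqref{eq:loop} and applying Lemma~\ref{lem:batch} to $\I_j$ gives
\[
\E\|\nabla f(x_j)\|^2+a_j\le a_{j-1}+\frac{\sigma^2\mathbf 1\{B<n\}}{B}+\E\,r(s_j).
\]
Chaining these inequalities for $j=1,\dots,T$ shows that \eqref{eq:cond} implies
\begin{equation}\label{eq:main}
\bigl(\E\|\nabla f(x_{\out})\|\bigr)^2\le\E\|\nabla f(x_{\out})\|^2
\le\frac{2\Delta_f}{\eta mT}+\frac{\sigma^2\mathbf 1\{B<n\}}{B}+\frac1T\sum_{j=1}^T\E\,r(s_j).
\end{equation}

It remains to check \eqref{eq:cond} and insert the parameters. The correction in \eqref{eq:step} is $\nu^+-\nu=\rtopp_{k_1,k_2}(M,\delta_{\I})$, where $\delta_{\I}$ is the batch average of $\delta_i=\nabla f_i(x^+)-\nabla f_i(x)$. By \textbf{A1}, $\|\delta_i\|\le\eta L\|\nu\|$. For the cost bounds, note that $m=Bd/(bk)$ makes the mean cost of an outer iteration $3B$. Also, $\sqrt B\le(2\sigma/\epsilon)\wedge\sqrt n$ in both theorems when $\epsilon\le\sigma$.

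\begin{proof}[\textbf{Proof of Theorem~\ref{thm:worst}}]
By Lemma~\ref{lem:rtop},
\[
m\Var(\nu^+)\le m\,\E\|\nu^+-\nu\|^2\le\frac{md}{k_2}\,\eta^2L^2\|\nu\|^2=\frac16\|\nu\|^2 .
\]
Since $\eta L\le1/\sqrt6<5/6$, condition \eqref{eq:cond} holds with $r=0$. The two remaining terms on the right of \eqref{eq:main} are each at most $\epsilon^2/2$. For $m=Bd/(bk)$, the complexity is
\[
3B\,T(\epsilon)=12\sqrt6\;\frac{\sqrt B\,L\Delta_f}{\epsilon^2}\sqrt{\frac{bk}{k_2}} .\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:adaptive}}]
Subtract $\|\E\delta_{\I}\|^2$ from both sides of the second moment identity in Lemma~\ref{lem:rtop}. Then apply Lemma~\ref{lem:batch} to the vectors $\delta_i$ and to the vectors $\topp_{-k_1}(M,\delta_i)$. This gives
\[
\Var(\nu^+)=\Var(\delta_{\I})+\rho\,\E\|\topp_{-k_1}(M,\delta_{\I})\|^2
\le\frac{\eta^2L^2}{b}\|\nu\|^2+\rho\Bigl(g(s)+\frac{G(s)}{b}\Bigr).
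\]
Since $m\eta^2L^2/b\le1/3$ and $\eta L\le1/\sqrt3<2/3$, condition \eqref{eq:cond} holds with $r=\rho m(g+G/b)$. The first two terms on the right of \eqref{eq:main} are each at most $\epsilon^2/3$, and the third equals $\rho m\,\E\bar R_T$. For $m=Bd/(bk)$, the complexity is
\[
3B\,T(\epsilon)=18\sqrt3\;\frac{\sqrt B\,L\Delta_f}{\epsilon^2}\sqrt{\frac kd\,\frac{b}{b\wedge m}} .\qedhere
\]
\end{proof}

\end{document}
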